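# Swap Regret on Overlapping Time Selections

Claude

*Autonomous unpublished manuscript*

## Abstract

A time selection function marks the steps on which an online algorithm is judged. With one such function and $N$ actions, any constant swap regret per step can be reached after polylog$(N)$ selected steps. We show that this fails for $M$ overlapping functions, each selecting at most $n$ steps, and we find the bound that replaces it.

Let $M\to\infty$ and $n=M^{\alpha+o(1)}$ for a fixed non-integer $\alpha>0$, with $N/n\to\infty$ and $\log N=M^{o(1)}$. We prove that the minimax swap regret on the worst function, divided by $n$, converges to $1/(\lceil\alpha\rceil+1)$. If at most $r$ functions select any one step, for a fixed $r$, the limit is the reciprocal of the expected time to collect $\lceil\alpha\rceil+1$ out of $r$ coupons.

We also show that for fixed $\gamma>0$, large $N$ and $N^\gamma\le M\le N^N$, the minimax regret is $\Theta(\min\{n,\sqrt{nN\log N}\})$ for every $n$. In this setting, therefore, the rate of Blum and Mansour is optimal at every length. The lower bounds use Boolean functions announced in advance and an oblivious adversary, and they measure regret on the algorithm's distributions.

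## 1. Introduction

Suppose that one online algorithm makes decisions for many clients. Each client cares about only some of the time steps, and one step may concern several clients. A client will look back at her own steps and ask whether some consistent replacement of actions by other actions would have served her better. The most she could have gained is her *swap regret*. How many steps must she take part in before we can promise that her regret per step is small?

Both ingredients of this question appear in Blum and Mansour (2007). They give an algorithm with swap regret $O(\sqrt{TN\log N})$ for $N$ actions and $T$ steps. They also study *time selection functions*, which describe our clients. For external regret they show that the bound for each of $M$ functions depends only on the steps it selects, and only logarithmically on $M$ and $N$. The two results can be combined. If each function selects at most $n$ steps, then swap regret $O(\sqrt{n(N\log N+\log M)})$ is achievable on all of them, by the method of Khot and Ponnuswami (2008).

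This guarantee is empty until $n$ exceeds $N\log N$. Blum and Mansour asked whether linear dependence on $N$ is necessary when swap regret is measured on the algorithm's distributions. For a single client it is not: Dagan et al. (2024) and Peng and Rubinstein (2024) reach regret $\epsilon$ per step after $((\log N)/\epsilon)^{O(1/\epsilon)}$ steps. One might therefore hope that polylog$(MN)$ steps per client suffice in general.

We show that they do not. Even with $N$ clients, of whom only two care about any given step, some client can be forced to suffer constant regret per step over $\Omega(N)$ steps.

Our main result, Theorem 13, gives the exact constant. Let $M\to\infty$ and $n=M^{\alpha+o(1)}$ for a fixed non-integer $\alpha>0$, and assume $N/n\to\infty$ and $\log N=M^{o(1)}$. Suppose that at most $r$ functions select any one step, where $r$ is fixed or unrestricted. Then the minimax regret divided by $n$ tends to $1/\tau$, where $\tau$ is the expected number of uniform draws from $r$ coupons needed to see $\lceil\alpha\rceil+1$ different ones. The first few limits are as follows.

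| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | unrestricted |
|---|---|---|---|---|---|
| $0<\alpha<1$ | 0 | 1/3 | 2/5 | 3/7 | 1/2 |
| $1<\alpha<2$ | 0 | 0 | 2/11 | 3/13 | 1/3 |
| $2<\alpha<3$ | 0 | 0 | 0 | 3/25 | 1/4 |

Thus the regret per step stays flat between consecutive powers of $M$ and drops as $n$ crosses a power. The assumption $N/n\to\infty$ is nearly the weakest possible, since the limit is $0$ when $N\log N=o(n)$.

The same bounds answer our opening question (Corollary 14). For a fixed $\epsilon<1/2$ whose reciprocal is not an integer, the number of steps per client needed for regret $\epsilon$ per step is
$$\min\{N,\;M^{\lfloor1/\epsilon\rfloor-1}\},$$
up to factors polylogarithmic in $MN$.

We also treat lengths above $N$. For fixed $\gamma>0$, large $N$ and $N^\gamma\le M\le N^N$, the minimax regret is $\Theta(\min\{n,\sqrt{nN\log N}\})$ for all $n$ (Corollary 17). So any polynomial number of clients makes the rate of Blum and Mansour tight at every length, including the logarithm.

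All of these results compare regret with the length $n$ of a selection, in the spirit of sleeping experts. In our constructions the horizon $T$ is larger than $n$, and we do not claim the same lower bounds with $T$ in place of $n$.

**Related work.** Time selection originates in the sleeping experts of Freund et al. (1997) and the wide range regret of Lehrer (2003). Further algorithms for regret on overlapping subsequences appear in Lee et al. (2022) and Noarov et al. (2025). Their swap regret bounds are polynomial in $N$.

The swap regret lower bounds of Blum and Mansour (2007) and Ito (2020) concern sampled actions and an adaptive adversary. For distributions, Dagan et al. (2024) and Peng and Rubinstein (2024) prove lower bounds against an oblivious adversary. The latter bound is $\Omega(\min\{T/\log T,\sqrt{N^{1-o(1)}T}\})$. Tang (2026) reports a recent bound of Zou, by which $(\log N)^{\Omega(1/\epsilon)}$ steps are needed for large $N$. These distributional bounds concern one selection function, so in the regime of our table they are necessarily $o(n)$. Collina et al. (2026) show that groups make online calibration harder, a separation of a similar kind for a different objective.

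We borrow several ideas. Lazy learners arranged in a tree with a telescoping analysis are due to Dagan et al. and to Peng and Rubinstein, as are hard instances in which gains grow with depth. Exploiting a rarely used action by swapping it to a hindsight winner comes from Blum and Mansour. Keeping one learner per selection function and weighting them as sleeping experts appears in Blum and Lykouris (2020) and Acharya et al. (2023). The new elements are the random walk of Section 3 and the move-to-front construction of Section 4, which lead to the same constant.

## 2. Model and Preliminaries

There are $N\ge2$ actions and $T$ steps. At step $t$ an algorithm $H$, possibly randomized, chooses a distribution $p^t$ over the actions. It then observes the whole loss vector $\ell^t\in[0,1]^N$. We work with the gains $g^t_a=1-\ell^t_a$.

A time selection function, or *selector*, is a map $I:\{1,\dots,T\}\to[0,1]$. It is *awake* at $t$ if $I(t)>0$, and its *length* is $T_I=\sum_tI(t)$. An indexed family $\mathcal I$ of selectors has *overlap* at most $r$ if at most $r$ of its members are awake at any step. The value $r=\infty$ imposes no restriction. For a rule $F$ mapping actions to actions, let
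$$R_{I,F}=\sum_tI(t)\sum_ap^t_a\,(g^t_{F(a)}-g^t_a),\qquad R_I=\max_FR_{I,F}.$$
We call $R_I$ the swap regret on $I$. It satisfies $0\le R_I\le T_I$.

**Definition 1** *For a positive integer $n$, let*
$$V_r(n,M,N)=\sup_{T,\,\mathcal I}\ \inf_H\ \sup_{g^1,\dots,g^T}\ \mathbf E\Big[\max_{I\in\mathcal I}R_I\Big],$$
*where $\mathcal I$ ranges over families of at most $M$ selectors, each of length at most $n$, with overlap at most $r$.*

This quantity is nondecreasing in all four parameters. For $N$, note that the adversary can duplicate actions and a rule can treat all copies alike.

We will use the multiplicative update of Cesa-Bianchi et al. (2007), applied to regrets as in Gaillard et al. (2014).

**Lemma 2** *Let $W^1_j=1$ and $W^{t+1}_j=W^t_j(1+\eta\xi^t_j)$ for $j$ in a finite set $\mathcal S$, where $\eta>0$. Suppose that $|\eta\xi^t_j|\le1/2$ and $\sum_jW^t_j\xi^t_j=0$ at all times. Then for every $j$,*
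$$\sum_t\xi^t_j\le\frac{\ln|\mathcal S|}\eta+\eta\sum_t(\xi^t_j)^2.$$

**Proof** The weights are positive and their sum stays equal to $|\mathcal S|$, so $\ln W_j^{T+1}\le\ln|\mathcal S|$. Now use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. ■

The next bound is essentially that of Khot and Ponnuswami (2008). We include a proof because we need it in terms of $n$.

**Theorem 3** $V_\infty(n,M,N)\le2\sqrt{n(N\ln N+\ln M)}$.

**Proof** Let $\Lambda=N\ln N+\ln M$. The bound is trivial if $n\le4\Lambda$, so assume $\eta=\sqrt{\Lambda/n}<1/2$. Keep a weight for each pair $(I,F)$, and let $\xi^t_{I,F}$ be the $t$-th term of $R_{I,F}$. When some selector is awake, let $p^t$ be stationary for the Markov chain that applies $F$ with probability proportional to $\sum_II(t)W^t_{I,F}$. Stationarity gives $\sum_{I,F}W^t_{I,F}\xi^t_{I,F}=0$. Since $|\xi^t_{I,F}|\le I(t)$, Lemma 2 gives $R_{I,F}\le\Lambda/\eta+\eta n$. ■

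### Collecting coupons

Let $X_{k,r}$ be the number of uniform draws from $r$ coupons needed to see $k$ different ones. We set $X_{k,r}=\infty$ if $k>r$, and $X_{k,\infty}=k$. Define
$$\tau(k,r)=\mathbf E[X_{k,r}],\qquad\tau_D(k,r)=\mathbf E[\min\{D,X_{k,r}\}].$$
Then $\tau_D(k,r)\to\tau(k,r)$ as $D\to\infty$, and
$$\tau(k,r)=\sum_{j=0}^{k-1}\frac r{r-j}\qquad\text{for }0\le k\le r<\infty.\tag{1}$$
It is well known that uniform draws are the fastest (see, e.g., Anceaume et al., 2016).

**Lemma 4** *Let $X$ be the number of independent draws needed to see $k$ different values from a distribution $\lambda$ supported on at most $r$ points. Then $\mathbf E[\min\{D,X\}]\ge\tau_D(k,r)$.*

**Proof** The case $r=\infty$ is clear. For finite $r$ it suffices to show that, for each $h$, the uniform distribution maximizes $\Pr[X\le h]$.

Fix two points, and condition on which of the $h$ draws fall on this pair and on the values of the other draws. If $m\ge1$ draws fall on the pair, both points appear with probability $1-y^m-(1-y)^m$, where $y$ is the relative weight of the first point. This is largest at $y=1/2$. Hence averaging two coordinates of $\lambda$ never decreases $\Pr[X\le h]$, and a maximizer of least Euclidean norm must be uniform. ■

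## 3. A reduction from external regret to swap regret with time selection

We begin with the algorithm, since it explains where the coupons come from. We keep a tree in which each node holds a fixed distribution over actions. For each selector $J$, a node has a child that learns the best replacement for that node's distribution on the steps of $J$. The swap regret on $J$ is then bounded by what we would gain by moving from each node to its $J$-child.

We choose a node by walking down the tree along random awake selectors, so that these gains telescope. The regret per step is therefore about one over the length of the walk. The walk must stop after it meets too many *different* selectors, because each new one multiplies the number of learners by $M$.

Fix integers $2\le d\le D$ and a number $\eta\in(0,1/4]$, and let $K=\lceil8\eta^{-2}\ln N\rceil$. We use a deterministic algorithm $A$ with external regret at most $\sqrt{(K/2)\ln N}$ on any sequence of at most $K$ vectors in $[0,1]^N$. Exponential weights is such an algorithm (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

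A *lazy learner* proposes a distribution $\pi^t$ and then receives $g^t$ together with a weight $\omega^t\in[0,1]$. It runs in phases $j=0,1,\dots$, each with a fresh copy of $A$ and $K$ *epochs*. During an epoch it proposes the current distribution of $A$. The epoch ends as soon as the weight received in it reaches $2^j$. The learner then passes to $A$ the vector $2^{-(j+1)}\sum_t\omega^tg^t$, summed over the epoch.

**Lemma 5** *A lazy learner that receives total weight $S$ opens at most $K\log_2(2S+2)$ epochs, and*
$$\max_a\sum_t\omega^tg^t_a\le\sum_t\omega^t\,\pi^t\cdot g^t+\eta(S+K).$$

**Proof** Let $j^*$ be the last phase opened. The earlier phases are complete, so $K(2^{j^*}-1)\le S$. This bounds the number of epochs, which is at most $K(j^*+1)$.

An epoch of phase $j$, complete or not, has weight less than $2^j+1\le2^{j+1}$, so its scaled vector lies in $[0,1]^N$. Summing the guarantee of $A$ over the phases bounds the regret by
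$$2^{j^*+2}\sqrt{(K/2)\ln N}\le(S+K)\sqrt{8\ln N/K}\le\eta(S+K).\qquad■$$

We now define the tree. A word over the alphabet $\mathcal I$ is *admissible* if it has at most $D-1$ letters and at most $d-1$ different letters. Each node $u$ has an admissible word $w(u)$ and a fixed distribution $\pi_u$. The root has the empty word and an arbitrary distribution.

Whenever $w(u)J$ is admissible, we keep a lazy learner $A_{u,J}$. Each of its epochs is a child of $u$, with word $w(u)J$ and with the distribution proposed in that epoch. Let $\mathrm{ch}^t(u,J)$ be the child whose epoch is current at time $t$. If $w(u)J$ is not admissible, let $\mathrm{ch}^t(u,J)=\bot$.

We also keep a weight $W_J$ for each selector, initially $1$. On steps with no awake selector we play arbitrarily and change nothing, and we omit these steps from now on. At every other step we do the following.

1. Let $\lambda^t$ be the distribution on selectors with $\lambda^t_J$ proportional to $J(t)W^t_J$.
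2. Consider the walk that starts at the root and repeatedly moves from $u$ to $\mathrm{ch}^t(u,J)$, with a fresh $J\sim\lambda^t$, until it reaches $\bot$. Let $\theta$ be its number of moves, which is also the number of nodes it visits. Set
$$\mu^t(u)=\frac{\Pr[\text{the walk visits }u]}{\mathbf E[\theta]},\qquad\text{and play}\quad p^t=\sum_u\mu^t(u)\,\pi_u .$$
3. After seeing $g^t$, let $v^t(u)=\pi_u\cdot g^t$ and $v^t(\bot)=1$, and compute
$$\rho^t_J=\sum_u\mu^t(u)\big(v^t(\mathrm{ch}^t(u,J))-v^t(u)\big),\qquad\bar\rho^t=\sum_J\lambda^t_J\rho^t_J.$$
4. Multiply each $W_J$ by $1+\eta J(t)(\rho^t_J-\bar\rho^t)$. Give $g^t$ to each $A_{u,J}$ with weight $J(t)\mu^t(u)$.

The algorithm is deterministic, since the walk only defines $\mu^t$. It needs the values $J(t)$ only at the start of step $t$, and it does not need to know $T$, $n$ or $r$.

**Claim 6** *If the overlap is at most $r$, then for every selector $I$,*
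$$\sum_tI(t)\rho^t_I\le\Big(\frac1{\tau_D(d,r)}+4\eta\Big)T_I+\frac{\ln M}\eta.$$

**Proof** The changes in $v^t$ along the walk add up to $1-v^t(\text{root})$. Taking expectations gives
$$\mathbf E[\theta]\,\bar\rho^t=1-v^t(\text{root})\le1.$$
The walk stops at its $D$-th draw or on drawing a $d$-th different selector, whichever comes first. By Lemma 4, $\mathbf E[\theta]\ge\tau_D(d,r)$, so $\bar\rho^t\le1/\tau_D(d,r)$.

Now let $\xi^t_J=J(t)(\rho^t_J-\bar\rho^t)$. Then $|\xi^t_J|\le2J(t)$, and the choice of $\lambda^t$ gives $\sum_JW^t_J\xi^t_J=0$. Lemma 2 yields $\sum_t\xi^t_I\le(\ln M)/\eta+4\eta T_I$. ■

**Claim 7** *Let $U_I$ be the set of nodes $u$ for which $w(u)I$ is admissible. Then*
$$R_I\le\sum_tI(t)\rho^t_I+\eta T_I+\eta K|U_I|.$$

**Proof** Since $\pi_u$ does not change with time, every rule $F$ satisfies
$$\sum_tI(t)\sum_ap^t_ag^t_{F(a)}=\sum_u\sum_a\pi_u(a)\sum_tI(t)\mu^t(u)g^t_{F(a)}\le\sum_u\max_b\sum_tI(t)\mu^t(u)g^t_b.$$
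Let $S_u=\sum_tI(t)\mu^t(u)$, so that $\sum_uS_u=T_I$. For $u\in U_I$, Lemma 5 applied to $A_{u,I}$ bounds the term of $u$ by
$$\sum_tI(t)\mu^t(u)\,v^t(\mathrm{ch}^t(u,I))+\eta(S_u+K).$$
For $u\notin U_I$ the same bound holds without the last summand, because $v^t(\bot)=1$. Sum over $u$ and subtract the algorithm's own gain on $I$, which is $\sum_tI(t)\sum_u\mu^t(u)v^t(u)$. ■

It remains to count $U_I$. Suppose that all lengths are at most $n$, and let $B=K\log_2(2n+2)$. By Lemma 5, a word of length $h$ belongs to at most $B^h$ nodes. If $wI$ is admissible, then $w$ has length $h\le D-2$ and uses at most $d-2$ letters other than $I$. There are at most $M^{d-2}(d-1)^h$ such words of length $h$. Therefore
$$|U_I|\le M^{d-2}\sum_{h=0}^{D-2}\big((d-1)B\big)^h\le M^{d-2}(dB)^{D-2}.$$
Combining this count with the two claims gives the guarantee of the reduction.

**Theorem 8** *Let $2\le d\le D$, $\eta\in(0,1/4]$ and $K=\lceil8\eta^{-2}\ln N\rceil$. Consider at most $M$ real-valued selectors, of length at most $n$ and overlap at most $r$. On every gain sequence and for every selector $I$, the algorithm above satisfies*
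$$R_I\le\Big(\frac1{\tau_D(d,r)}+5\eta\Big)T_I+\frac{\ln M}\eta+M^{d-2}K\big(dK\log_2(2n+2)\big)^{D-2}.$$

In particular, for $D=d$ the coefficient of $T_I$ is $1/d+5\eta$, whatever the overlap.

## 4. Lower bounds on swap regret with time selection

Theorem 8 needs about $M^{d-2}$ steps to reach regret $1/\tau(d,r)$ per step. We now show that, given enough actions, no algorithm does noticeably better before about $M^{d-1}$ steps.

We start with the case $d=r=2$, which shows the obstacle. An action tailored to one selector is safe for that selector. For a second selector that meets the first only once, the action is useful on a single step, and so it can be swapped to the winner of that step.

**Theorem 9** *For all integers $n\ge1$ and $Z\ge2$, we have $V_2(n,2n,2nZ)\ge(1-1/Z)\,n/3$.*

**Proof** The time steps are the cells of an $n\times n$ grid, in any order. The selectors are the rows and the columns. An action is a pair $(J,z)$ of a selector and a label $z\in\{1,\dots,Z\}$. Each cell $x$ has an independent uniform label $z_x$. At $x$, the action $(J,z)$ gains $0$ if $J$ is asleep, $1/3$ if $J$ is awake and $z\ne z_x$, and $1$ if $J$ is awake and $z=z_x$.

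For a selector $I$, let $F_I(J,z)=(I,z_y)$ if $I$ and $J$ are perpendicular and meet in the cell $y$. Otherwise let $F_I(J,z)=(I,z)$.

Fix a cell and consider the rules of its two awake selectors. An action of gain $0$ improves by at least $1/3$ under each rule. An action of gain $1/3$ is fixed by one rule and improves by $2/3$ under the other. An action of gain $1$ keeps that gain under both.

The algorithm has not seen $z_x$ when it plays at $x$, so its expected mass on actions of gain $1$ is at most $1/Z$. Hence $\sum_I\mathbf E[R_I]\ge\frac23(1-1/Z)n^2$. Dividing by the $2n$ selectors completes the proof. ■

For the general case, fix integers $2\le d\le r<\infty$ and $n\ge1$. We replace the grid by part of a Reed–Solomon code.

**Claim 10** *For some integer $q\le2rn^{1/(d-1)}$, there are $nq$ points and $rq$ Boolean selectors on them, divided into $r$ colors, such that:*

1. *every selector is awake at exactly $n$ points;*
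2. *at every point, exactly one selector of each color is awake;*
3. *any $d$ selectors of different colors are awake together at no more than one point.*

**Proof** By Bertrand's postulate there is a prime $q$ between $rn^{1/(d-1)}$ and $2rn^{1/(d-1)}$. Since $q^{d-1}\ge n$, we can choose $n$ polynomials over $\mathbb F_q$ of degree less than $d$ with constant term zero. The points are these polynomials with all $q$ possible constants added.

For $i\in\{1,\dots,r\}$ and $c\in\mathbb F_q$, the selector $I_{i,c}$ has color $i$ and is awake at the polynomial $x$ when $x(i)=c$. Exactly one shift of each chosen polynomial takes the value $c$ at $i$, which gives the first property. The second is immediate. The third holds because $1,\dots,r$ are distinct in $\mathbb F_q$ and $d$ values determine a polynomial of degree less than $d$. ■

A *list* is a sequence $\sigma=(J_1,\dots,J_{d-1})$ of selectors of different colors. The number of lists is at most
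$$(rq)^{d-1}\le(2r^2)^{d-1}n.\tag{2}$$
The *depth* of $\sigma$ at a point $x$ is the largest $k$ such that $J_1,\dots,J_k$ are all awake at $x$.

We obtain the list $I*\sigma$ by moving $I$ to the front. That is, we delete the entry with the color of $I$, or the last entry if that color is absent, and then put $I$ first.

Suppose that the color of $I$ is absent from $\sigma$ and that $I,J_1,\dots,J_{d-1}$ are awake together at some point. That point is unique, and we call it $y(I,\sigma)$. In all other cases $y(I,\sigma)$ is undefined.

**Claim 11** *Let $\sigma$ have depth $k$ at $x$. Call a selector new if it is awake at $x$ and is not among $J_1,\dots,J_k$. There are $r-k$ new selectors, and every $I$ awake at $x$ satisfies the following.*

*(a) If $I$ is not new, then $I*\sigma$ has depth $k$ at $x$ and $y(I,\sigma)$ is undefined.*

*(b) If $I$ is new and $k\le d-2$, then $I*\sigma$ has depth at least $k+1$ at $x$.*

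*(c) If $I$ is new and $k=d-1$, then $I*\sigma$ has depth $d-1$ at $x$ and $y(I,\sigma)=x$.*

**Proof** Exactly $r$ selectors are awake at $x$, which gives the count. In case (a), the color of $I$ occurs in $\sigma$, and the move only permutes the first $k$ entries.

A new selector differs in color from $J_1,\dots,J_k$, because only one selector of each color is awake. In case (b) the deleted entry therefore lies after position $k$, and $I*\sigma$ begins with $I,J_1,\dots,J_k$. In case (c) we have $I*\sigma=(I,J_1,\dots,J_{d-2})$, and $I,J_1,\dots,J_{d-1}$ have different colors and are all awake at $x$. ■

Moving $I$ to the front never reduces the depth at any point of $I$. As a result, the algorithm will be unable to cancel regret incurred at one step by its play at another.

**Theorem 12** *Let $2\le d\le r<\infty$, $n\ge1$ and $Z\ge2$ be integers. If $M\ge2r^2n^{1/(d-1)}$ and $N\ge Z(2r^2)^{d-1}n$, then*
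$$V_r(n,M,N)\ge\Big(1-\frac1Z\Big)\frac n{\tau(d,r)}.$$

**Proof** The time steps are the points of Claim 10, in any order, and we use its selectors. An action is a pair $(\sigma,z)$ of a list and a label $z\in\{1,\dots,Z\}$. There are $rq\le M$ selectors and, by (2), at most $N$ actions.

Each point $x$ has an independent uniform label $z_x$. The *level* of $(\sigma,z)$ at $x$ is $d$ if $\sigma$ has depth $d-1$ and $z=z_x$. Otherwise it is the depth of $\sigma$. An action of level $k$ gains $\tau(k,r)/\tau(d,r)$, which lies in $[0,1]$ and increases with $k$.

Define
$$F_I(\sigma,z)=\begin{cases}(I*\sigma,\ z_{y(I,\sigma)})&\text{if }y(I,\sigma)\text{ is defined},\\(I*\sigma,\ z)&\text{otherwise.}\end{cases}$$
Let $I$ be awake at $x$. In case (a) of Claim 11, the rule $F_I$ preserves the level at $x$. In case (b) it raises the level by at least one, and in case (c) it produces level $d$. So it never lowers the gain.

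Moreover, if an action $a$ has level $k<d$, then each of the $r-k$ new selectors raises its level. By (1),
$$\sum_{I\text{ awake at }x}\big(g^x_{F_I(a)}-g^x_a\big)\ \ge\ (r-k)\,\frac{\tau(k+1,r)-\tau(k,r)}{\tau(d,r)}\ =\ \frac r{\tau(d,r)}.$$

The distribution $p^x$ depends only on earlier labels and on the algorithm's own randomness, so it is independent of $z_x$. Its expected mass on level $d$ is therefore at most $1/Z$. Summing over the $nq$ points,
$$\sum_I\mathbf E[R_I]\ \ge\ \sum_I\mathbf E[R_{I,F_I}]\ \ge\ nq\Big(1-\frac1Z\Big)\frac r{\tau(d,r)}.$$
Dividing by $rq$ bounds the regret of the average selector from below, and hence that of the worst. Some fixed choice of the labels attains at least this expectation. ■

In this construction the algorithm knows everything in advance except one label per step. Knowing the whole past is of no help, and neither is choosing the order of the steps.

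## 5. The minimax regret per step

We now combine Theorems 8 and 12, with the convention $1/\infty=0$.

**Theorem 13** *Fix $r\in\{1,2,\dots\}\cup\{\infty\}$ and a non-integer $\alpha>0$. Let $M\to\infty$ with $n=M^{\alpha+o(1)}$, $N/n\to\infty$ and $\ln N=M^{o(1)}$. Then*
$$\frac{V_r(n,M,N)}n\ \longrightarrow\ \frac1{\tau(\lceil\alpha\rceil+1,\,r)}.$$
*In particular, $V_\infty(n,M,N)/n\to1/(\lceil\alpha\rceil+1)$.*

**Proof** Let $d=\lceil\alpha\rceil+1$, so that $d-2<\alpha<d-1$.

For fixed $D$ and $\eta$, the last two terms in Theorem 8 add up to $M^{d-2+o(1)}=o(n)$. Hence $\limsup V_r/n\le1/\tau_D(d,r)+5\eta$. Letting $D\to\infty$ and $\eta\to0$ gives the upper bound.

The lower bound is trivial if $r<d$. If $d\le r<\infty$, then for every fixed $Z$ the conditions of Theorem 12 eventually hold, because $\alpha<d-1$ and $N/n\to\infty$. We then let $Z\to\infty$. For $r=\infty$, use $V_\infty\ge V_{r'}$ and the fact that $\tau(d,r')\to d$ as $r'\to\infty$. ■

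The same two theorems tell us how long a selector must be before a given regret per step can be promised.

**Corollary 14** *Fix $\epsilon\in(0,1/2)$ with $1/\epsilon$ not an integer, and let $n^*=\min\{N,M^{\lfloor1/\epsilon\rfloor-1}\}$. There are constants $c,C>0$, depending only on $\epsilon$, such that for all $M,N\ge2$,*
$$V_\infty(n,M,N)>\epsilon n\ \text{ if }\ n\le cn^*,\qquad V_\infty(n,M,N)\le\epsilon n\ \text{ if }\ n\ge Cn^*\ln^C(MN).$$

**Proof** Let $k=\lfloor1/\epsilon\rfloor\ge2$, so that $1/(k+1)<\epsilon<1/k$. For the first part, apply Theorem 12 with $d=k$ and with constants $r,Z$ so large that $(1-1/Z)/\tau(k,r)>\epsilon$.

For the second part, use Theorem 3 if $n^*=N$. Otherwise use Theorem 8 with $d=D=k+1$ and $5\eta<\epsilon-1/(k+1)$. Its last two terms are $O(M^{k-1}\ln^k(MN)\ln^{k-1}(2n))$. In the stated range this is an arbitrarily small fraction of $n$ once $C$ is large. ■

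When $\alpha$ is allowed to grow, the two bounds still agree up to a constant factor.

**Corollary 15** *If $M$ is sufficiently large and $\ln^6N\le M\le n\le N^{1/3}$, then $V_\infty(n,M,N)=\Theta(n\log M/\log n)$, with absolute constants.*

**Proof** Let $\alpha=\ln n/\ln M\ge1$. For the lower bound take $d=\lceil2\alpha\rceil+1$, $r=2d$ and $Z=2$. For large $M$ we have $d\le4\alpha\le\ln N$, so $2r^2\le8M^{1/3}\le\sqrt M$. Also $n^{1/(d-1)}\le\sqrt M$, and $Z(2r^2)^{d-1}n\le2\sqrt M\,n^2\le N$. Thus Theorem 12 applies. Since $\tau(d,2d)\le2d$, it gives $V_\infty\ge n/(16\alpha)$.

The upper bound is trivial for $\alpha<12$. Otherwise use Theorem 8 with $d=D=\lfloor\alpha/3\rfloor$ and $\eta=1/d$. For large $M$ we have $dK\log_2(2n+2)\le9\ln^5N\le M$. The last two terms are then at most $d\ln M+M^{2d-3}\le n^{2/3}\le n/d$. Hence $V_\infty\le7n/d$. ■

## 6. Lower bounds for long selectors

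Theorem 12 requires $n<N$. To cover all lengths we repeat each point many times and hide its winning action in noise. The use of noisy blocks follows Blum and Mansour (2007) and Ito (2020). Here the lists take the place of their adaptive adversary.

We use Fano's inequality in the following standard form (see Cover and Thomas, 2006). Let $z$ be uniform on a set $Y$, and let an observation have law $P_z$ given $z$. If $\mathrm{KL}(P_z\|P_0)\le\kappa$ for all $z$ and some law $P_0$, then any guess of $z$ from the observation is correct with probability at most $(\kappa+\ln2)/\ln|Y|$.

**Theorem 16** *For every integer $d\ge2$ there are constants $c_d>0$ and $N_d$ such that, for all $N\ge N_d$, $M\ge N^{1/(d-1)}$ and $n\ge1$,*
$$V_d(n,M,N)\ge c_d\min\{n,\sqrt{nN\ln N}\}.$$

**Proof** Let
$$s=\min\Big\{n,\ \Big\lfloor\frac N{2(2d^2)^{d-1}}\Big\rfloor\Big\},\qquad m=\lfloor n/s\rfloor.$$
For large $N$ we have $s\ge1$ and $n/2\le sm\le n$. Apply Claim 10 with $r=d$ and with $s$ in place of $n$. Replace each point by a block of $m$ consecutive steps. By (2), $(dq)^{d-1}\le N/2$. So there are $dq\le M$ selectors, each of length $sm$, and at most $N/2$ lists.

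The actions are the lists together with a *pool* $Y$ of the remaining actions, so that $|Y|\ge N/2$. Each point $x$ has an independent uniform *winner* $z_x\in Y$. At $x$, the level of a list is its depth, the level of $z_x$ is $d$, and all other pool actions have level $0$. Let
$$\delta=\min\Big\{\frac14,\ \frac1{4d^2}\sqrt{\frac{\ln|Y|}m}\Big\}.$$
Throughout block $x$, an action of level $k$ has mean gain $1/2+\delta k/d$. The gains of lists are deterministic. Given the winners, the gains of pool actions are independent Bernoulli variables.

We first show that the algorithm rarely plays the winner. Let $t$ be a step of block $x$, and let $P_z$ be the law of the history before $t$ given $z_x=z$. Let $P_0$ be its law when all pool gains in this block are fair coins. The divergence of a coin of mean $1/2+\delta$ from a fair coin is at most $4\delta^2$, so
$$\mathrm{KL}(P_z\|P_0)\le4m\delta^2\le\frac{\ln|Y|}{4d^4}.$$
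An action drawn from $p^t$ is a guess of $z_x$. For large $N$, Fano's inequality therefore gives
$$\mathbf E[p^t_{z_x}]\le\frac1{2d^4}.\tag{3}$$

Next we define two rules for each selector $I$. The rule $F_I$ maps a list $\sigma$ to $I*\sigma$, and maps every pool action to a fixed list beginning with $I$. The rule $G_I$ maps $\sigma$ to $z_{y(I,\sigma)}$ when $y(I,\sigma)$ is defined, and fixes all other actions.

Fix a point $x$ and an action $a$. Let $\Delta_F$ be the change in the level of $a$ at $x$ under $F_I$, summed over the $d$ selectors awake at $x$. Define $\Delta_G$ in the same way. By Claim 11 there are four cases.

- If $a$ is a list of depth at most $d-2$, then $\Delta_F\ge1$ and $\Delta_G\ge-d(d-2)$.
- If $a$ is a list of depth $d-1$, then $\Delta_F=0$ and $\Delta_G=1$.
- If $a\in Y$ and $a\ne z_x$, then $\Delta_F\ge d$ and $\Delta_G=0$.
- If $a=z_x$, then $\Delta_F\ge-d(d-1)$ and $\Delta_G=0$.

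In every case,
$$d^2\Delta_F+\Delta_G\ \ge\ 1-d^4\,\mathbf 1[a=z_x].\tag{4}$$

The rules depend only on the winners, and given the winners $g^t$ is independent of $p^t$. We may therefore replace gains by their means when computing expected regrets. Summing (4) over the $sqm$ steps and using (3),
$$(d^2+1)\sum_I\mathbf E[R_I]\ \ge\ \sum_I\mathbf E\big[d^2R_{I,F_I}+R_{I,G_I}\big]\ \ge\ \frac\delta d\cdot\frac{sqm}2.$$
There are $dq$ selectors, so
$$\mathbf E\big[\max_IR_I\big]\ \ge\ \frac{\delta sm}{4d^4}\ \ge\ \frac1{4d^4}\min\Big\{\frac n8,\ \frac1{4d^2}\sqrt{\frac{sn\ln|Y|}2}\Big\}.$$
Either $s=n$, or $s$ is at least a constant multiple of $N$, with the constant depending on $d$. In both cases the right side has the claimed order. Fixing a gain sequence that attains at least the expectation completes the proof. ■

Choosing $d$ with $1/(d-1)\le\gamma$ and comparing with Theorem 3 gives the rate at every length.

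**Corollary 17** *Fix $\gamma>0$. For all sufficiently large $N$, all $M$ with $N^\gamma\le M\le N^N$, and all $n\ge1$,*
$$V_\infty(n,M,N)=\Theta\big(\min\{n,\sqrt{nN\log N}\}\big),$$
*where the constants depend only on $\gamma$.*

## 7. Conclusion and open problems

For external regret, serving $M$ overlapping selectors adds only a logarithmic term to the number of steps that each one needs. We have shown that for swap regret $\epsilon$ per step, with $\epsilon<1/2$ fixed, the cost is polynomial in $M$ until it reaches the linear dependence on $N$ of Blum and Mansour. In the regime of Theorem 13, the trade-off between length, overlap and regret is given exactly by a coupon collecting time.

Two questions remain. The first concerns the transitions. When $\alpha$ is a positive integer, our bounds place the limit points of $V_\infty/n$ between $1/(\alpha+2)$ and $1/(\alpha+1)$. They confine the drop to a window of polylogarithmic multiplicative width around $n=M^\alpha$, but they do not determine its shape. The second concerns selectors of very different lengths. Theorem 8 uses one value of $d$ for all of them, and we do not know whether a single algorithm can give each selector the regret per step that is optimal for its own length.
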